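# On the Homotopy Type of the Frontier of the Linear Image of a Closed Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the linear image of a closed convex cone is not closed, what is the shape of the missing part? This part, the *frontier*, is the set of weakly infeasible right-hand sides of a conic linear system. We classify its homotopy type for images of $K^*$, where $K$ is a semialgebraic closed convex cone. We show that (1) if $K$ is amenable, for instance a semidefinite or hyperbolicity cone, then the frontier is empty, contractible, or homotopy equivalent to a sphere of explicitly given dimension; (2) for nice $K$, the nonempty frontiers are, up to homotopy, exactly the suspensions of finite complexes; and (3) for facially exposed $K$, every finite complex occurs. Without assuming semialgebraicity, we also characterize the convex cones that arise as images for each of these three classes.

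*Key words:* frontier; linear image; weak infeasibility; homotopy type; nice cone; amenable cone

*MSC2020 subject classification:* Primary: 90C46, 52A20; secondary: 90C22, 14P10, 55P40

## 1. Introduction

A conic linear system may be infeasible, yet become feasible after an arbitrarily small change of its right-hand side. It is then called *weakly infeasible*. We fix

- a linear map $M$ between Euclidean spaces, with adjoint $M^*$;
- a closed convex cone $K$, with dual cone $K^*$.

The vectors $b$ for which $M^*y=b,\ y\in K^*$ is weakly infeasible form the *frontier*
$$\operatorname{fr}(M^*K^*)=\operatorname{cl}(M^*K^*)\setminus M^*K^*.$$
Closedness criteria tell us when this set is empty. We ask about its shape:

$$\boxed{(\star)\quad\text{What is the homotopy type of } \operatorname{fr}(M^*K^*)\,?}$$

Our starting point is a criterion of Pataki [14]. Let $\bar x\in\operatorname{ri}(\mathcal R(M)\cap K)$, let $F$ be the smallest face of $K$ containing $\bar x$, and write $F^\triangle=K^*\cap F^\perp$ and $F^{\triangle\perp}=(F^\triangle)^\perp$. Consider the strict complementarity condition
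$$\operatorname{ri}F^\triangle\cap\mathcal N(M^*)\ne\emptyset, \tag{SC}$$
and the nonnegative integer
$$k=\dim\big(\mathcal R(M)\cap F^{\triangle\perp}\big)-\dim\big(\mathcal R(M)\cap\operatorname{lin}F\big),$$
which we call the *defect*. By [14, Theorem 1.1], if the frontier is empty, then (SC) holds and $k=0$. The converse is true when $K$ is nice. Pataki also showed that the frontier always contains
$$G=M^*F^\perp\setminus M^*F^\triangle .$$
The set $G$ can have smaller dimension than the frontier. We will see that it nevertheless governs the topology of the frontier.

### 1.1. A sample of the main results

We use three classes of cones, defined in §2.1. They are related by
$$\text{amenable}\ \Rightarrow\ \text{nice}\ \Rightarrow\ \text{facially exposed}.$$
Polyhedral, second-order, semidefinite, and all other hyperbolicity cones are amenable [13].

We write $\simeq$ for homotopy equivalence, $\Sigma$ for the unreduced suspension, and $\mathbb S^j$ for the $j$-dimensional sphere. We set $\mathbb S^{-1}=\emptyset$, so that $\Sigma^k\emptyset=\mathbb S^{k-1}$. A *finite complex* is a finite simplicial complex, possibly empty.

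**Theorem 1.1 (Main Theorem).** *Suppose that $K$ is semialgebraic.*

(i) *If (SC) fails, then $\operatorname{fr}(M^*K^*)$ is star-shaped, hence contractible.*

(ii) *If (SC) holds, then $\operatorname{fr}(M^*K^*)\simeq\Sigma^kX$ for some finite complex $X$.*

(iii) *If (SC) holds and $K$ is amenable, then $\operatorname{fr}(M^*K^*)\simeq\mathbb S^{k-1}$.*

*In cases (i) and (iii), the inclusion of $G$ in $\operatorname{fr}(M^*K^*)$ is a homotopy equivalence.*

Thus, in semidefinite programming, the two halves of Pataki's test play different roles. Condition (SC) decides between a point and a sphere, and the defect gives the dimension of the sphere. Closedness is the case of the sphere $\mathbb S^{-1}$.

Part (ii) cannot be improved.

**Theorem 1.2.** *For every integer $k\ge0$ and every finite complex $X$, there are a semialgebraic closed convex cone $K$ and a map $M$ that satisfy (SC), have defect $k$, and have*
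$$\operatorname{fr}(M^*K^*)\simeq\Sigma^kX .$$
*We can choose $K$ to be facially exposed if $k=0$, nice if $k\ge1$, and a second-order cone if $X=\emptyset$.*

These two theorems and Pataki's criterion give the complete list in Table 1.

**Table 1.** The homotopy types of the frontier when $K$ is semialgebraic and (SC) holds. Here $X$ ranges over finite complexes.

| Class of $K$ | $k=0$ | $k\ge1$ |
|---|---|---|
| amenable | $\emptyset$ | $\mathbb S^{k-1}$ |
| nice | $\emptyset$ | every $\Sigma^kX$ |
| facially exposed, or arbitrary | every $X$ | every $\Sigma^kX$ |

To construct the examples, we determine which convex cones are images. Let $C$ be a convex cone, not necessarily closed, and put
$$D=\operatorname{cl}C,\qquad W=D\cap(-D). \tag{1}$$

**Definition 1.1.** A *transversal* of $C$ is a closed convex cone $H\subseteq C$ with $H\cap W=\{0\}$ and $H+W=D$.

**Theorem 1.3.** *A convex cone $C\subseteq\mathbb R^m$ has the form $M^*K^*$ for some $M$ and some*

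(i) *closed convex cone $K$ iff $C$ is an $F_\sigma$ set;*

(ii) *facially exposed cone $K$ iff $C$ is $F_\sigma$ and every face of $C^*$ is exposed by a vector of $C$;*

(iii) *nice cone $K$ iff $C$ is $F_\sigma$, $C^*$ is nice, and $C+W=D$;*

(iv) *amenable cone $K$ iff $C$ is $F_\sigma$, $C^*$ is amenable, and $C$ has a transversal.*

*In each case $K$ can be chosen in a space of dimension at most $m+1$. In (i)–(iii) it can also be chosen semialgebraic if $C$ is semialgebraic.*

### 1.2. Literature review

The closest earlier work is Pataki [14]. His Remark 1.1 proposes $M^*F^\triangle$ and $M^*F^\perp$ as substitutes for the image and its closure when testing their equality. Later work has gone in three directions.

- *Individual points of the frontier.* Lourenço et al. [11], Liu and Pataki [9], and Pataki and Touzov [16] describe weakly infeasible systems through facial reduction and normal forms. Reference [9] also characterizes closedness for arbitrary cones.
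- *The set of maps with nonempty frontier.* Borwein and Moors [3] show that this set is small. Jiang and Sturmfels [7] determine its Zariski closure for the semidefinite cone.
- *The classes of cones.* Nice cones are facially exposed (Pataki [15]), and amenable cones are nice (Lourenço [10]). The converses fail, by Roshchina [18] and Lourenço et al. [12], respectively. Table 1 shows that both distinctions are visible in the topology of the frontier.

To our knowledge, the homotopy type of the frontier has not been determined before, even for the semidefinite cone. The topology of a different gap between two convex cones, the nonnegative forms that are not sums of squares, is studied by Illmer and Netzer [6]. Part (i) of Theorem 1.3 is essentially classical (cf. Klee [8]) and is included for comparison.

Two ideas in the proof of Theorem 1.1(ii) come from elsewhere. Approximating a nonclosed definable set by a monotone compact family is a method of Gabrielov and Vorobjov [4]. Treating an exponent as a real parameter, to obtain topological finiteness from Wilkie's theorem, appears in van den Dries [19, Chapter 9]. We combine these ideas to obtain an approximation that is also convex.

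Section 2 collects preliminaries, and §3 proves the Main Theorem. Section 4 proves Theorem 1.3. Section 5 gives examples, including those that prove Theorem 1.2. Section 6 treats sums of cones and strong duality.

## 2. Preliminaries and notation

### 2.1. Cones and faces

Convex cones contain the origin. We write $\operatorname{lin}A$ for the linear span of $A$, and $\operatorname{cone}A$ for the smallest convex cone containing $A$. The symbols $\mathcal R$, $\mathcal N$, and $\operatorname{Proj}$ denote range, null space, and orthogonal projection.

We will use two standard facts [17, §9]. The sum of closed convex cones $H_1,H_2$ is closed if $H_1\cap(-H_2)=\{0\}$. Also, $\operatorname{cone}A$ is closed if $A$ is compact and $0\notin\operatorname{conv}A$.

A vector $y\in K^*$ *exposes* the face $K\cap y^\perp$. The cone $K$ is

- *facially exposed* if every face is exposed by some vector;
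- *nice* if $K^*+E^\perp=E^*$ for every face $E$, or equivalently, if $\operatorname{Proj}_{\operatorname{lin}E}K^*$ is closed for every face $E$ [14, Proposition 2.1];
- *amenable* if for every face $E$ there is $\kappa>0$ with
$$\operatorname{dist}(x,E)\le\kappa\operatorname{dist}(x,K)\quad\text{for all }x\in\operatorname{lin}E. \tag{2}$$

Niceness and amenability are preserved by intersections, products, and injective linear maps; see [15, Proposition 5] and [12, Proposition 3.4 and Remark 3.8]. They therefore pass from $K$ to $M^{-1}K$, which is linearly isomorphic to $(K\cap\mathcal R(M))\times\mathcal N(M)$.

The next lemma is an instance of the known duality between linear regularity and Jameson's property (G); see Bauschke et al. [1].

**Lemma 2.1.** *Inequality (2) holds iff every $y\in E^*\cap\operatorname{lin}E$ equals $\operatorname{Proj}_{\operatorname{lin}E}y'$ for some $y'\in K^*$ with $\|y'\|\le\kappa\|y\|$.*

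*Proof.* Let $\mathbb B$ be the closed unit ball. For $x\in\operatorname{lin}E$, the two sides of (2) are the support functions, at $-x$, of
$$E^*\cap\operatorname{lin}E\cap\mathbb B\qquad\text{and}\qquad\operatorname{Proj}_{\operatorname{lin}E}(K^*\cap\kappa\mathbb B).$$
These sets are compact and convex, so (2) says that the first is contained in the second. □

### 2.2. The image and its closure

We next express (SC), $k$, and $G$ in terms of the image alone.

**Lemma 2.2.** *Let $C=M^*K^*$, and define $D$ and $W$ by (1).*

(a) *$D=M^*F^*$, $W=M^*F^\perp$, and $C\cap W=M^*F^\triangle$. In particular, $G=W\setminus C$.*

(b) *(SC) holds iff $C\cap W$ is a subspace. Its codimension in $W$ is then $k$.*

(c) *If $K$ is nice, then $C+W=D$.*

(d) *If $K$ is amenable, then $C$ has a transversal.*

*Proof.* (a) The first and third equations are equation (19) and Lemma 3.1 of [14], once we know the second. Since $D=(M^{-1}K)^*$, we have $W=(M^{-1}K)^\perp$. The cone $M^{-1}K=M^{-1}F$ spans $M^{-1}(\operatorname{lin}F)$, because $\mathcal R(M)$ meets $\operatorname{ri}F$. Hence $W=M^*F^\perp$.

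(b) By [14, Theorem 2.2], (SC) is equivalent to $M^*F^\triangle=M^*(\operatorname{lin}F^\triangle)$, that is, to $M^*F^\triangle$ being a subspace. The orthogonal complements of $M^*(\operatorname{lin}F^\triangle)$ and $M^*F^\perp$ are $M^{-1}(F^{\triangle\perp})$ and $M^{-1}(\operatorname{lin}F)$. Their dimensions differ by $k$.

(c) Apply $M^*$ to $K^*+F^\perp=F^*$.

(d) Let $\kappa$ satisfy (2) for $E=F$. Since $\bar x\in\operatorname{ri}F$, there is $\beta>0$ with $\|y\|\le\beta\langle\bar x,y\rangle$ for all $y\in F^*\cap\operatorname{lin}F$. Consider the closed convex cone
$$Q=\{y\in K^*\mid \|y\|\le\kappa\beta\langle\bar x,y\rangle\}.$$
The vectors $y'$ in Lemma 2.1 satisfy $\langle\bar x,y'\rangle=\langle\bar x,y\rangle$, so they lie in $Q$. Hence $Q+F^\perp=F^*$, and $M^*Q+W=D$.

Write $\bar x=Mz$. Then $\|y\|\le\kappa\beta\langle z,M^*y\rangle$ for $y\in Q$. This bound shows that $M^*Q$ is closed. Since $z\in W^\perp$, it also shows that $M^*Q\cap W=\{0\}$. So $M^*Q$ is a transversal. □

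### 2.3. Two facts from homotopy theory

**(T1)** A metric space that is the union of open sets $U$ and $V$ is homotopy equivalent to the double mapping cylinder of $U\leftarrow U\cap V\to V$ [5, §4.G]. We need two cases.

- If $U$ and $V$ are contractible, then $U\cup V\simeq\Sigma(U\cap V)$.
- If the diagram is equivalent to the pair of projections $X\leftarrow X\times\mathbb S^{j-1}\to\mathbb S^{j-1}$, then $U\cup V$ is homotopy equivalent to the join $X*\mathbb S^{j-1}=\Sigma^jX$.

**(T2)** Let $Y_1\subseteq Y_2\subseteq Y_3\subseteq Y_4$. If the inclusions $Y_1\to Y_3$ and $Y_2\to Y_4$ are homotopy equivalences, then so are all the inclusions. Indeed, $Y_2\to Y_3$ then has both a right and a left homotopy inverse.

### 2.4. Semialgebraic sets

The following lemma is standard. We prove it because our sets need not be locally closed.

**Lemma 2.3.** *Let $A\subseteq Y$ be bounded semialgebraic sets. There is a semialgebraic set $V\supseteq A$, open in $Y$, such that the inclusion $A\to V$ is a homotopy equivalence. Moreover, $A$ is homotopy equivalent to a finite complex.*

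*Proof.* Triangulate $\operatorname{cl}Y$ semialgebraically so that $A$ and $Y$ are unions of open simplices [2, Theorem 9.2.1]. Let $b_\sigma$ be the barycenter of the open simplex $\sigma$. In the barycentric subdivision, each point has a unique expression $p=\sum_\sigma\lambda_\sigma(p)b_\sigma$. Its support is a chain of simplices, and $p$ lies in the largest of them. Put
$$\mu(p)=\sum_{\sigma\subseteq A}\lambda_\sigma(p),\qquad V=\{p\in Y\mid\mu(p)>0\},\qquad \rho(p)=\frac1{\mu(p)}\sum_{\sigma\subseteq A}\lambda_\sigma(p)b_\sigma .$$
Then $A\subseteq V$, and $\{\mu=1\}$ is a finite subcomplex contained in $A$.

For $p\in V$ and $0\le\tau<1$, the point $(1-\tau)p+\tau\rho(p)$ has the same support as $p$, so it lies in the same open simplex. This homotopy therefore deformation retracts both $V$ and $A$ onto $\{\mu=1\}$. □

We call a set *exp-definable* if it is definable in the ordered real field with the exponential function. This structure is o-minimal (Wilkie [20]).

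We will use the following consequence of the triviality theorem [19, Chapter 9]. Let $(O_t)_{t\ge1}$ be an exp-definable family of sets, meaning that $\{(p,t)\mid p\in O_t\}$ is exp-definable. Then, for some $t_0$, the projection of this set to the $t$-axis is a trivial fiber bundle over $(t_0,\infty)$.

## 3. Main results on the frontier of $M^*K^*$

We first find the homotopy type of $D\setminus H$ when $H$ is a closed subcone. We then replace the nonclosed cone $C$ by a closed subcone without changing the homotopy type of its complement.

**Lemma 3.1.** *Let $H\subseteq D$ be convex cones. If $w\in D\setminus H$ and $-w\in H$, then $D\setminus H$ is star-shaped about $w$.*

*Proof.* Let $p\in D\setminus H$ and $0<\lambda\le1$. The point $q=\lambda p+(1-\lambda)w$ lies in $D$. If it were in $H$, then so would be $\lambda p=q+(1-\lambda)(-w)$. □

**Lemma 3.2.** *Let $D$ be a closed convex cone whose lineality space $W$ has dimension $k$. Let $H\subseteq D$ be a closed convex cone with $H\cap W=\{0\}$.*

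(a) *$D\setminus H\simeq\Sigma^k\big(D\setminus(H+W)\big)$.*

(b) *If $H+W=D$, then the inclusion $W\setminus\{0\}\to D\setminus H$ is a homotopy equivalence.*

*Proof.* (a) Take a basis $w_1,\dots,w_k$ of $W$, and define
$$H_0=H,\qquad H_i=H_{i-1}+\mathbb Rw_i,\qquad H_i^\pm=H_{i-1}\pm\mathbb R_+w_i .$$
Since $H\cap W=\{0\}$, all these cones are closed, and $\mp w_i\notin H_i^\pm$. By Lemma 3.1, the two sets $D\setminus H_i^\pm$ are contractible. They are also open in $D$.

We have $H_i^+\cup H_i^-=H_i$, and convexity gives $H_i^+\cap H_i^-=H_{i-1}$. So (T1) yields
$$D\setminus H_{i-1}\simeq\Sigma(D\setminus H_i).$$
Apply this for $i=1,\dots,k$.

(b) For $p\in D\setminus H$, let $n(p)$ be $p$ minus its nearest point in $H$, and let $r(p)=\operatorname{Proj}_Wn(p)$. Both maps are continuous, and
$$\langle n(p),p\rangle>0,\qquad\langle n(p),h\rangle\le0\quad\text{for all }h\in H. \tag{3}$$
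Write $p=h+w$ with $h\in H$ and $w\in W$. Then (3) gives $\langle n(p),w\rangle>0$, so $r(p)\ne0$ and $\langle n(p),r(p)\rangle=\|r(p)\|^2>0$.

Thus $n(p)$ is positive on the segment $[p,r(p)]$, and this segment lies in $D\setminus H$. If $p\in W\setminus\{0\}$, the segment lies in $W\setminus\{0\}$. Hence $r$ is a homotopy inverse of the inclusion. □

For the replacement step we need one family of compact subsets that eventually contains each semialgebraic compact subset.

**Lemma 3.3.** *Let $\Gamma$ be a bounded semialgebraic set. There is an increasing exp-definable family $(A_t)_{t\ge1}$ of compact subsets of $\Gamma$ such that*

(a) *$A_t$ is semialgebraic when $t$ is an integer;*

(b) *every compact semialgebraic subset of $\Gamma$ lies in some $A_t$.*

*Proof.* Write $\delta(p,A)=\min\{1/2,\operatorname{dist}(p,A)\}$, with $\delta(p,\emptyset)=1/2$. We use induction on $\dim\Gamma$, taking $A_t=\emptyset$ if $\Gamma$ is empty.

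If $\Gamma\neq\emptyset$, then $R=\operatorname{cl}(\operatorname{fr}\Gamma)$ has smaller dimension than $\Gamma$ [2, §2.8]. So $\Gamma\cap R$ has a family $(A_t')$ as in the statement. Define
$$A_t=\{p\in\operatorname{cl}\Gamma\mid \delta(p,R)\ge\delta(p,A_t')^t\}.$$
These sets are compact. They increase with $t$, form an exp-definable family, and satisfy (a).

Let $p\in A_t$. If $p\notin R$, then $p\in\Gamma$ by the definition of $R$. If $p\in R$, then the defining inequality forces $p\in A_t'\subseteq\Gamma$. Hence $A_t\subseteq\Gamma$.

To prove (b), let $A\subseteq\Gamma$ be compact and semialgebraic. Choose an integer $j$ with $A\cap R\subseteq A_j'$. On $A$, the function $\delta(\cdot,A_j')$ vanishes wherever $\delta(\cdot,R)$ does. Both functions are continuous and semialgebraic. The Łojasiewicz inequality [2, Corollary 2.6.7] therefore gives $N\ge 1$ and $c\ge1$ with
$$\delta(p,A_j')^N\le c\,\delta(p,R)\quad\text{for all }p\in A.$$
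For $t\ge\max\{j,N+\log_2c\}$ and $p\in A$ we obtain
$$\delta(p,A_t')^t\le2^{N-t}\delta(p,A_j')^N\le\delta(p,R).$$
Thus $A\subseteq A_t$. □

In the next two propositions, $C$ is a semialgebraic convex cone, $D$ and $W$ are as in (1), and
$$C\cap W=\{0\},\qquad \dim W=k. \tag{4}$$
Let $Z$ be the set of unit vectors in $D$. By (4), $C$ contains no line. So for every compact $A\subseteq Z\cap C$ we have $0\notin\operatorname{conv}A$, and $\operatorname{cone}A$ is a closed subcone of $C$.

**Proposition 3.1.** *There is a closed semialgebraic convex cone $H\subseteq C$ such that the inclusion $\operatorname{fr}C\to D\setminus H$ is a homotopy equivalence. Consequently,*
$$\operatorname{fr}C\simeq\Sigma^k\big(D\setminus(H+W)\big). \tag{5}$$

*Proof.* Apply Lemma 3.3 to $\Gamma=Z\cap C$, and set $O_t=Z\setminus\operatorname{cone}A_t$. These sets are open in $Z$, contain $Z\setminus C$, and decrease with $t$. By Carathéodory's theorem they form an exp-definable family. Choose $t_0$ as in §2.4, and fix an integer $j>t_0$.

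We claim that $O_l\to O_j$ is a homotopy equivalence for every $l\ge j$. Consider
$$\mathcal O=\{(p,t)\mid j\le t\le l,\ p\in O_t\}.$$
By triviality, the inclusions of $O_j\times\{j\}$ and $O_l\times\{l\}$ in $\mathcal O$ are homotopy equivalences. Since the family decreases, $O_l\times[j,l]\subseteq\mathcal O$. The maps $p\mapsto(p,j)$ and $p\mapsto(p,l)$ from $O_l$ to $\mathcal O$ are therefore homotopic, and the claim follows.

The set $O_j$ is semialgebraic. By Lemma 2.3, there is a semialgebraic set $V$, open in $O_j$, such that $Z\setminus C\to V$ is a homotopy equivalence. The set $Z\setminus V$ is a compact semialgebraic subset of $\Gamma$, so it lies in $A_l$ for some $l\ge j$. Hence
$$Z\setminus C\subseteq O_l\subseteq V\subseteq O_j .$$
By (T2), $Z\setminus C\to O_j$ is a homotopy equivalence. Taking positive multiples proves the first assertion with $H=\operatorname{cone}A_j$. Lemma 3.2(a) then gives (5). □

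**Proposition 3.2.** *The following statements are equivalent:*

(a) *$C$ has a transversal;*

(b) *the inclusion $W\setminus\{0\}\to\operatorname{fr}C$ is a homotopy equivalence;*

(c) *$\operatorname{fr}C\simeq\mathbb S^{k-1}$.*

*Proof.* (a) ⇒ (b): Let $H_1$ be a transversal. Apply Lemma 2.3 to $Z\setminus C\subseteq Z$ to obtain $V$, and set
$$H_2=\operatorname{cone}\big((Z\setminus V)\cup(Z\cap H_1)\big).$$
This is a closed convex cone between $H_1$ and $C$, so it is also a transversal. We have
$$W\setminus\{0\}\ \subseteq\ \operatorname{fr}C\ \subseteq\ D\setminus H_2\ \subseteq\ \mathbb R_{++}V .$$
The inclusion of the first set in the third is a homotopy equivalence by Lemma 3.2(b). That of the second in the fourth is one by the choice of $V$. Now use (T2).

(b) ⇒ (c) is immediate.

(c) ⇒ (a): Take $H$ from Proposition 3.1. The $k$-fold suspension of a nonempty space has zero reduced homology in degree $k-1$, whereas $\mathbb S^{k-1}$ does not. (For $k=0$, this just distinguishes nonempty from empty.) So (5) forces $H+W=D$. □

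**Proof of Theorem 1.1.** Let $C=M^*K^*$ and $C_0=C\cap W$. The cone $C$ is semialgebraic by the Tarski–Seidenberg theorem.

Suppose that (SC) fails. By Lemma 2.2(b), there is $w\in W\setminus C_0$ with $-w\in C_0$. By Lemma 3.1, both $D\setminus C$ and $G=W\setminus C_0$ are star-shaped about $w$. This proves (i), and the last assertion in that case.

Suppose that (SC) holds, so that $C_0$ is a subspace. Then $C=C'\oplus C_0$ with $C'=C\cap C_0^\perp$. The lineality space of $\operatorname{cl}C'$ is $W'=W\cap C_0^\perp$, and $C'$ satisfies (4) by Lemma 2.2(b). Moreover,
$$\operatorname{fr}C=(\operatorname{fr}C')\times C_0,\qquad G=(W'\setminus\{0\})\times C_0 .$$

Apply Proposition 3.1 to $C'$. The set being suspended in (5) is semialgebraic, and it deformation retracts onto its unit vectors. By Lemma 2.3 it is homotopy equivalent to a finite complex. This proves (ii).

If $K$ is amenable, then $C$ has a transversal $H$ by Lemma 2.2(d). The cone $(H+C_0)\cap C_0^\perp$ is closed, since $H\cap C_0=\{0\}$, and it is a transversal of $C'$. Proposition 3.2 gives (iii) and the last assertion. □

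**Remark 3.1.** Part (i) does not use semialgebraicity. Part (iii) uses it only through the triangulation in Lemma 2.3, which is available in every o-minimal expansion of the real field [19, Chapter 8]. So (iii) holds for amenable cones definable in any such structure. These include products of semidefinite cones and $p$-cones with arbitrary real $p>1$.

**Remark 3.2.** For *every* nice cone, semialgebraic or not, the frontier is a union of at most two star-shaped sets. In particular, it has at most two components.

To see this, we may assume that (SC) holds and the frontier is nonempty. By Lemma 2.2(c), there is $w\in W\setminus C_0$. The cones $C\pm\mathbb R_+w$ meet $W$ in $C_0\pm\mathbb R_+w$, so Lemma 3.1 applies to both. Their intersection is $C$, so their complements in $D$ cover the frontier.

## 4. Which convex cones are linear images?

**Proof of Theorem 1.3.** *Necessity.* Let $C=M^*K^*$. It is a countable union of compact sets, and $C^*=M^{-1}K$. Every face of $C^*$ has the form $M^{-1}E$, with $E$ a face of $K$. If $y$ exposes $E$, then $M^*y\in C$ exposes $M^{-1}E$. This settles (i) and (ii). Parts (iii) and (iv) follow from §2.1 and Lemma 2.2(c),(d).

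*Sufficiency.* The case $C=\{0\}$ is trivial. Otherwise we may work in $\operatorname{lin}C$ and compose the resulting map with $\operatorname{Proj}_{\operatorname{lin}C}$. So assume that $C$ spans $\mathbb R^m$.

*Step 1: There is a compact convex set $P\ni0$ with $\operatorname{cone}P=C$.*

Write $C=\bigcup_jA_j$ with $A_j$ compact. Choose $\varepsilon_j>0$ so that $\varepsilon_jA_j$ lies in the ball of radius $1/j$. Let $P$ be the convex hull of the compact set $\{0\}\cup\bigcup_j\varepsilon_jA_j$. In case (iv), enlarge $P$ to contain the unit vectors of a transversal $H$.

If $C$ is semialgebraic, we can choose $P$ semialgebraic in cases (i)–(iii). Partition the unit vectors of $C$ into finitely many locally closed semialgebraic sets $\Gamma_i$. Each $\operatorname{fr}\Gamma_i$ is closed. With $\delta$ as in Lemma 3.3, the function $\delta(\cdot,\operatorname{fr}\Gamma_i)$ is positive on $\Gamma_i$, and the set
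$$\{0\}\cup\{\delta(c,\operatorname{fr}\Gamma_i)\,c\mid c\in\Gamma_i\}$$
is compact. Take the convex hull of the union of these sets.

*Step 2: Construction of $K$.*

Let $\gamma(x)=\max_{c\in P}\langle-c,x\rangle\ge0$, and choose a basis $c_1,\dots,c_m\in P$. On the convex set $\{\gamma\le2\}$, the function
$$f(x)=\gamma(x)+\sum_{i=1}^m\frac1{\langle c_i,x\rangle+m+2}$$
is continuous and strictly convex. Define
$$B=\{x\mid\gamma(x)\le2,\ f(x)\le2\},\qquad K=\operatorname{cl}\operatorname{cone}(B\times\{1\}),\qquad Mx=(x,0).$$
The cone $K$ is semialgebraic if $P$ is. Since $\gamma(x)\le1$ implies $f(x)<2$, we have
$$\{(x,s)\mid\gamma(x)\le s\}\subseteq K\subseteq\{(x,s)\mid\gamma(x)\le2s\}. \tag{6}$$
Taking duals gives
$$\operatorname{cone}(P\times\{2\})\subseteq K^*\subseteq\operatorname{cone}(P\times\{1\}). \tag{7}$$
Therefore $M^*K^*=\operatorname{cone}P=C$.

*Step 3: The faces of $K$.*

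By (6), $K\cap\{s=0\}=C^*\times\{0\}$, and $K$ is pointed. At the midpoint of two distinct points of $B$ we have $\gamma<f<2$, so this midpoint is interior to $B$.

Hence a proper face of $K$ that is not contained in $\{s=0\}$ meets $\{s=1\}$ in a single point, and is a ray. Such a ray is a maximal proper face, so it is exposed. It satisfies the condition for niceness because every convex cone in a line is closed. It satisfies (2) because $K$ is pointed.

It remains to check the faces $E\times\{0\}$, where $E$ is a face of $C^*$. Note that $\operatorname{lin}E\subseteq W^\perp$.

In case (ii), let $c\in C$ expose $E$, and choose $t$ with $(c,t)\in K^*$. Then $(c,t+1)$ exposes $E\times\{0\}$.

In case (iii), the projection of $K^*$ onto $\operatorname{lin}E\times\{0\}$ can be identified with
$$\operatorname{Proj}_{\operatorname{lin}E}C=\operatorname{Proj}_{\operatorname{lin}E}(C+W)=\operatorname{Proj}_{\operatorname{lin}E}D .$$
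This set is closed, since $C^*$ is nice and has dual $D$.

In case (iv), the transversal $H$ is closed and meets $W$ only at $0$. So there is $\beta>0$ with $\|h\|\le\beta\operatorname{dist}(h,W)$ for all $h\in H$. Let $y\in E^*\cap\operatorname{lin}E$. Lemma 2.1, applied to $C^*$, gives $d\in D$ that projects to $y$ and has $\|d\|\le\kappa\|y\|$, with $\kappa$ independent of $y$.

Write $d=h+w$ with $h\in H$ and $w\in W$. Then $h$ also projects to $y$, and $\|h\|\le\beta\kappa\|y\|$. By (7) and the choice of $P$, the vector $(h,2\|h\|)$ lies in $K^*$. It projects to $(y,0)$ and has norm at most $\sqrt5\,\beta\kappa\|y\|$. Lemma 2.1 now gives (2) for the face $E\times\{0\}$. □

## 5. Examples, and the proof of Theorem 1.2

We begin with the semidefinite cone $K=\mathcal S^n_+$. After a congruence, we may assume that a positive semidefinite matrix of maximum rank in $\mathcal R(M)$ is
$$\bar x=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad\text{and we partition matrices accordingly as}\qquad x=\begin{pmatrix}x_{11}&x_{12}\\x_{12}^T&x_{22}\end{pmatrix}.$$

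**Corollary 5.1.** *If some $x\in\mathcal R(M)$ has $0\ne x_{22}\succeq0$, then $\operatorname{fr}(M^*\mathcal S^n_+)$ is contractible. Otherwise it is homotopy equivalent to $\mathbb S^{k-1}$, where*
$$k=\dim\{x_{12}\mid x\in\mathcal R(M),\ x_{22}=0\}.$$
*The values of $k$ that occur are $0,1,\dots,\lfloor n^2/4\rfloor$.*

*Proof.* Condition (SC) says that some positive definite matrix is orthogonal to all the blocks $x_{22}$. By the theorem of the alternative [14, Theorem 2.2], this fails exactly when one of these blocks is nonzero and positive semidefinite. Also,
$$F^{\triangle\perp}=\{x\mid x_{22}=0\},\qquad \operatorname{lin}F=\{x\mid x_{12}=0,\ x_{22}=0\},$$
which gives the formula for $k$. Now apply the Main Theorem.

Clearly $k\le r(n-r)$. Each such value is attained by letting $\mathcal R(M)$ be spanned by $\bar x$ and $k$ independent matrices with zero diagonal blocks. □

**Example 5.1.** Let $n=3$, and let $M^*$ send a matrix $y$ to its entries $(y_{11},y_{22},y_{13},y_{23})$. Then
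$$M^*\mathcal S^3_+=\{(b_1,b_2,w_1,w_2)\mid b\ge0,\ \text{and } w_i=0\text{ whenever }b_i=0\}.$$
The frontier is the union of the four three-dimensional convex sets
$$\{b\ge0,\ b_i=0,\ \pm w_i>0\},\qquad i=1,2,$$
which meet in a cycle. The set $G$ is only the punctured plane $\{b=0,\ w\ne0\}$. Here $k=2$, and both sets have the homotopy type of a circle.

The next three examples prove Theorem 1.2.

**Example 5.2 (the case $X=\emptyset$).** Let
$$K=\{x\in\mathbb R^{k+2}\mid x_1\ge\|(x_2,\dots,x_{k+2})\|\},\qquad \mathcal R(M)=\{x\mid x_1=x_2\}.$$
Then $F=\mathbb R_+(e_1+e_2)$ and $F^\triangle=\mathbb R_+(e_1-e_2)$, where $e_i$ are the standard unit vectors. So (SC) holds, $F^{\triangle\perp}=\mathcal R(M)$, and the defect is $k$. By the Main Theorem, the frontier is homotopy equivalent to $\mathbb S^{k-1}$.

**Example 5.3 (facially exposed cones, $k=0$).** Using inverse stereographic projection, embed $X$ as a compact semialgebraic subset of the unit sphere of some $\mathbb R^d$. With $\mathbb B^j$ the unit ball of $\mathbb R^j$, let
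$$\Omega=(\mathbb B^d\times\{0\})+\mathbb B^{d+1},\qquad\Omega'=\Omega\setminus(X\times\{1\}),\qquad C=\operatorname{cone}(\Omega'\times\{1\}).$$
The removed points are extreme in the top face $\mathbb B^d\times\{1\}$ of $\Omega$. So $\Omega'$ is convex, and $\operatorname{fr}C$ is homeomorphic to $X\times\mathbb R_{++}$.

The body $\Omega$ has a unique supporting hyperplane at each boundary point. Therefore every nonzero boundary vector of $\operatorname{cl}C$ exposes a single ray of $C^*$. These rays are all the proper nonzero faces of $C^*$.

A supporting hyperplane meets $\Omega$ either in its top or bottom face, or in a single point whose last coordinate lies in $(-1,1)$. In each case it meets $\Omega'$. So each of these rays is exposed by a vector of $C$. The faces $\{0\}$ and $C^*$ are exposed by an interior vector of $C$ and by $0$, respectively.

By Theorem 1.3(ii), $C=M^*K^*$ with $K$ semialgebraic and facially exposed. Since $W=\{0\}$, Lemma 2.2(b) gives (SC) and $k=0$.

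**Example 5.4 (nice cones, $k\ge1$).** Realize the nonempty complex $X$ in some $\mathbb R^d$. Let
$$L=\{(\lambda,u,\beta)\in\mathbb R_+\times\mathbb R^{d+1}\times\mathbb R_+\mid\lambda\beta\ge\|u\|^2\},\qquad \nu(u)=(1,u,\|u\|^2).$$
The cone $L$ is isomorphic to a second-order cone, and each $\nu(u)$ spans an extreme ray. Write $u=(x,s)\in\mathbb R^d\times\mathbb R$. Put $D=L\times\mathbb R^k$ and $W=\{0\}\times\mathbb R^k$, and define
$$T=(W\setminus\{0\})\ \cup\ \big\{(\lambda\nu(x,s),w)\ \big|\ \lambda>0,\ x\in X,\ 0<s\le1,\ w\notin[\lambda/s,\infty)\,e_1\big\}.$$
Let $C=D\setminus T$. Above $\nu(x,s)$, the cone $C$ thus retains only a half-line, which recedes to infinity as $s\to0$.

*The set $C$ is the image of the dual of a nice cone.* It contains $0$ and $\operatorname{int}D$, and it is invariant under positive scaling. If the sum of two points of $C$ is not interior to $D$, then both lie in a face $\mathbb R_+\ell\times\mathbb R^k$, where $\ell$ spans an extreme ray of $L$. The intersection of $C$ with this face is
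$$\{0\}\cup(\mathbb R_{++}\ell\times\mathbb R^k)\qquad\text{or}\qquad\{0\}\cup\{(\lambda\nu(x,s),te_1)\mid\lambda>0,\ t\ge\lambda/s\},$$
with $(x,s)$ fixed. Both sets are convex cones, so $C$ is a convex cone.

Moreover, $\operatorname{fr}C=T$, $C\cap W=\{0\}$, and $C+W=D$. The dual $C^*=L^*\times\{0\}$ is nice. By Theorem 1.3(iii), $C=M^*K^*$ with $K$ semialgebraic and nice. By Lemma 2.2(b), (SC) holds and the defect is $k$.

*The homotopy type of $T$.* Note that $\lambda$ is the first coordinate of a point of $D$. Cover $T$ by the relatively open sets
$$U=T\setminus\mathbb R_{++}(0,e_1),\qquad V=T\cap\{w_1>\lambda\}.$$
The set $U$ is invariant under positive scaling and under subtracting positive multiples of $(0,e_1)$. It contains $(0,-e_1)$, so it is star-shaped about that point.

On $V$, consider the maps
$$(\lambda\nu(x,s),w)\mapsto(\tau\lambda\,\nu(x,\tau s),w),\qquad 0\le\tau\le1,$$
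with the points of $W$ held fixed. For $\tau>0$ they preserve the ratio $\lambda/s$, and for $\tau=0$ they take values in $W\cap\{w_1>0\}$. So they map $V$ into $V$. They are jointly continuous, including where $\lambda=0$, because $\nu$ is bounded on $X\times[0,1]$. Thus $V$ deformation retracts onto the convex set $W\cap\{w_1>0\}$. By (T1),
$$T\simeq\Sigma(U\cap V). \tag{8}$$

By scaling, $U\cap V$ is homotopy equivalent to its section $w_1=1$. Dropping the coordinate $w_1$ identifies this section with
$$\big(Y\times(\mathbb R^{k-1}\setminus\{0\})\big)\ \cup\ \big(Y'\times\mathbb R^{k-1}\big), \tag{9}$$
where
$$\begin{aligned}
Y&=\{\lambda\nu(x,s)\mid x\in X,\ 0<s\le1,\ 0\le\lambda<1\},\\
Y'&=\{\lambda\nu(x,s)\mid x\in X,\ 0<s<\lambda<1\}.
\end{aligned}$$
The set $Y$ is star-shaped about $0$. The set $Y'$ is open in $Y$, and is homeomorphic to the product of $X$ and an open triangle.

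The two sets in (9) are therefore open in their union. They are equivalent to $\mathbb S^{k-2}$ and $X$, their intersection is equivalent to $X\times\mathbb S^{k-2}$, and the inclusions correspond to the projections. By (T1), $U\cap V\simeq\Sigma^{k-1}X$. (For $k=1$, the set (9) is just $Y'$.) Now (8) gives $T\simeq\Sigma^kX$.

This completes the proof of Theorem 1.2. □

Arbitrary homotopy types also arise from a cone that is common in practice.

**Example 5.5 (exponential cones).** Let
$$K_e=\operatorname{cl}\{x\in\mathbb R^3\mid x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}.$$
There is $v$ with $(-a,v,t)\in K_e^*$ exactly when $t\ge0$ and $te^\xi-a\xi$ is bounded below on $\mathbb R$. Hence
$$Q=\{(a,t)\mid a\ge0,\ t>0\}\cup\{0\}$$
is a linear image of $K_e^*$.

Let $X$ be a complex with vertices in $\{1,\dots,m\}$. Increasing $m$ if necessary, assume that the whole index set is not a face. For a nonempty nonface $J$, let $\mathbf 1_J$ be its indicator vector, and put
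$$C=\sum_{J}\ \sum_{j\in J}\ \{ae_j+t\mathbf 1_J\mid(a,t)\in Q\}.$$
Then $C=M^*K^*$, where $K$ is a product of exponential cones.

The support of a nonzero element of $C$ is a union of nonfaces, hence a nonface. Conversely, if $b\ge0$ has a nonface $J$ as its support, then for small $t>0$,
$$b=\sum_{j\in J}\big((b_j-|J|t)e_j+t\mathbf 1_J\big)\in C .$$
So $\operatorname{cl}C=\mathbb R^m_+$, and $\operatorname{fr}C$ consists of the nonzero vectors $b\ge0$ whose support is a face of $X$. This set is homeomorphic to $X\times\mathbb R_{++}$.

## 6. On the sum of two cones, and strong duality

The Main Theorem also describes the frontier of a sum. This refines [14, Theorem 5.1] for semialgebraic amenable cones.

**Theorem 6.1.** *Let $K_1,K_2$ be semialgebraic amenable cones. Let $\tilde x\in\operatorname{ri}(K_1\cap K_2)$, and let $F_i$ be the smallest face of $K_i$ containing $\tilde x$. If $\operatorname{ri}F_1^\triangle\cap(-\operatorname{ri}F_2^\triangle)=\emptyset$, then $\operatorname{fr}(K_1^*+K_2^*)$ is contractible. Otherwise it is homotopy equivalent to $\mathbb S^{k-1}$, where*
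$$k=\dim(F_1^{\triangle\perp}\cap F_2^{\triangle\perp})-\dim(\operatorname{lin}F_1\cap\operatorname{lin}F_2).$$

*Proof.* As in [14, §5], take $K=K_1\times K_2$ and $Mx=(x,x)$. Then $M^*K^*=K_1^*+K_2^*$ and $F=F_1\times F_2$, and $\mathcal N(M^*)$ consists of the pairs $(y,-y)$. Apply Theorem 1.1. □

Finally, consider the conic program
$$v(c)=\sup\{\langle c,x\rangle\mid b-Ax\in K\}.$$
We say that strong duality *fails at $c$* if there is no $y\in K^*$ with $A^*y=c$ and $\langle b,y\rangle=v(c)$.

**Theorem 6.2.** *Suppose that $K$ is semialgebraic and amenable, and that the feasible set is nonempty and bounded. Then the set of vectors $c$ at which strong duality fails is empty, contractible, or homotopy equivalent to a sphere.*

*Proof.* Let $\hat K=K\times\mathbb R_+$ and $M(x,x_0)=(Ax+x_0b,x_0)$. Then
$$C=M^*\hat K^*=\{(A^*y,\langle b,y\rangle+t)\mid y\in K^*,\ t\ge0\}.$$
The feasible set has no nonzero recession direction. So $M^{-1}\hat K$ is generated by the vectors $(-x,1)$ with $x$ feasible. Its dual cone, which is $\operatorname{cl}C$, is therefore the epigraph of $v$.

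The function $v$ is finite and convex, hence continuous. Points strictly above its graph are interior to $\operatorname{cl}C$, so they belong to $C$. By weak duality, $(c,v(c))\notin C$ exactly when strong duality fails at $c$. Thus $c\mapsto(c,v(c))$ is a homeomorphism from the set in question onto $\operatorname{fr}C$, and Theorem 1.1 applies. □
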